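# One Coordinate per Datum: A Square-Root Law for the Worst-Case Lag Behind RLS on Gaussian Data

Claude

*Autonomous unpublished manuscript*

***Abstract*—Two of the online Lasso solvers of Angelosante, Bazerque, and Giannakis revise a single entry of the estimate per observation. This paper determines what that restriction costs. The model has i.i.d. Gaussian regressors, Gaussian noise, an infinite window, and a fixed signal with $s\ge2$ nonzero entries out of $P$. The cost is the lag $d$: the long-run mean-square distance to the support-aware recursive least-squares (RLS) estimate, expressed in samples. Suppose that the covariance $R$ of the active regressors has condition number at most $\kappa$. With RLS-based $\ell_1$ weights, the worst-case value of $1+d$ is $\Theta(P\kappa)$ for the cyclic solver and $\Theta(s\kappa)$ for the selective one, and no causal selection rule improves the latter order. For the best single-coordinate estimator it is $\Theta(s\sqrt\kappa)$. This lower bound holds even with unlimited computation and knowledge of the support and of all future data. It is attained by coordinate descent on the square root of the Gram matrix, which has the oracle properties and satisfies $1+d\le\operatorname{tr}(R^{1/2})\operatorname{tr}(R^{-1/2})/s$. For every prescribed spectrum, this bound is optimal within a factor $O(\log^{3/2}s)$ in the least favorable model.**

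***Index Terms*—Coordinate descent, deficiency, Lasso, lower bounds, partial updates, RLS.**

## I. Introduction

Partial-update adaptive filters revise only a few coefficients when a datum arrives [5]. Angelosante, Bazerque, and Giannakis [1] brought this idea to sparse regression. Their online coordinate descent (OCD) minimizes a running Lasso cost over one entry per datum, in cyclic order. Its selective variant (OSCD) chooses the entry greedily. They prove that OCD is strongly consistent, and that the exact minimizer of a time- and norm-weighted Lasso (TNWL) has the oracle properties. Their simulations show a loss from updating one entry at a time. This leaves open how much of the loss is due to the particular solvers, and how much is unavoidable.

Later work has mainly supplied algorithms and upper bounds. Yang *et al.* [18] update all entries in parallel and retain strong consistency. Lin *et al.* [13] bound the regret of cyclic, random, and greedy online rules. Known lower bounds for coordinate methods concern a specific iteration [16], methods confined to the span of randomly sampled partial derivatives [12], or oblivious linear iterations [2]. The closest tracking bound is the $\sqrt\kappa$ bound of Madden *et al.* [14], which requires a gradient-span assumption and infinite dimension. The running-time bounds for dynamic least squares in [10] rest on a complexity conjecture. Lower bounds for causal tracking with intervention costs appear in [3]. To my knowledge, no earlier bound covers every estimator that changes one entry per datum. For a static problem there is little to bound, since such an estimator can write down the solution in $P$ steps.

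Sequential data create a geometric obstacle. With correlated regressors, the least-squares solution wanders along a narrow valley of the cost. An estimate that moves parallel to the axes must follow it by a staircase. Long steps climb the walls of the valley, and short steps fall behind. The present paper quantifies this conflict and obtains the following orders, with universal constants, for the Gaussian model of Section II.

| Estimator | Worst-case $1+d$ |
|---|---|
| OCD-TNWL | $\Theta(P\kappa)$ |
| OSCD-TNWL, and the best causal selection rule | $\Theta(s\kappa)$ |
| Best single-coordinate estimator, causal or not | $\Theta(s\sqrt\kappa)$ |

Section II defines the lag. Section III proves the general lower bound and applies it to tracking. Section IV gives a matching algorithm and analyzes the solvers of [1]. Section V concludes, and the longer proofs are in the appendices.

*Notation.* The $p$th entry of $x$ is $x(p)$, the Euclidean or spectral norm is $\|\cdot\|$, and $\|x\|_W^2:=x^\top Wx$. The letters $c$ and $C$ denote positive universal constants, which may change between occurrences unless they carry a subscript.

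## II. Preliminaries and Problem Statement

The observations are
$$y_n=h_n^\top x_o+v_n,\qquad n=1,2,\dots \tag{1}$$
under the following conditions.

**(a1)** The $h_n$ are i.i.d. $\mathcal N(0,R_\infty)$ with $R_\infty\succ0$. The $v_n$ are i.i.d. $\mathcal N(0,\sigma^2)$ with $\sigma>0$, and are independent of the regressors.

**(a2)** The support $\mathcal S$ of $x_o\in\mathbb R^P$ has $s\ge2$ elements.

Entries in $\mathcal S$ are called active. Let $R$ be the active block of $R_\infty$, with eigenvalues $\rho_1\ge\dots\ge\rho_s$, and set
$$\kappa:=\rho_1/\rho_s,\qquad \tau(R):=\frac{\operatorname{tr}(R^{1/2})\operatorname{tr}(R^{-1/2})}{s}\le s\sqrt\kappa .$$

Write $R_n:=\sum_{i\le n}h_ih_i^\top$, $r_n:=\sum_{i\le n}y_ih_i$, and $\hat x_n^{\rm RLS}:=R_n^{-1}r_n$. The infinite-window TNWL cost of [1] is
$$J_n(x):=\tfrac12x^\top R_nx-r_n^\top x+\lambda_n\sum_p w_n(p)|x(p)|.$$
Here $\mu_n:=\lambda_n/n$ and $a>1$. The weight $w_n(p)$ is $1$ if $|\hat x_n^{\rm RLS}(p)|\le\mu_n$, is $0$ if $|\hat x_n^{\rm RLS}(p)|\ge a\mu_n$, and is linear in between.

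**(a3)** The penalty is $\lambda_n=\lambda n^\gamma$ with $\lambda>0$ and $1/2<\gamma<1$. Recursions start from zero at a fixed time $N_0$ that is sufficiently large in terms of $P$.

The TNWL simulations for fixed signals in [1] use $\gamma=2/3$. The late start ensures that the required moments of $R_n^{-1}$ exist.

A *single-coordinate estimator* is any sequence of random vectors $\hat x_n$, $n\ge N_0$, whose consecutive terms differ in at most one entry. It is *causal* if $\hat x_n$ depends only on the data up to time $n$ and on independent randomization. An *exact-minimization scheme* causally selects an entry at time $n$ and minimizes $J_n$ over it. OCD-TNWL selects cyclically. OSCD-TNWL selects an entry with the smallest forward or backward directional derivative.

The benchmark is the genie-aided RLS estimate $z_n:=Q_n^{-1}r_{n,\mathcal S}$, where $Q_n$ is the active block of $R_n$. Let $\bar z_n\in\mathbb R^P$ be its extension by zeros. Since $\mathbb E Q_n^{-1}=R^{-1}/(n-s-1)$,
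$$\mathbb E\|\bar z_n-x_o\|_{R_\infty}^2=\frac{\sigma^2s}{n-s-1}. \tag{2}$$
For fixed $T$, conditioning on the regressors also gives
$$\mathbb E(z_{n+T}-z_n)(z_{n+T}-z_n)^\top=\sigma^2\,\mathbb E(Q_n^{-1}-Q_{n+T}^{-1})=\frac{\sigma^2(T+o(1))}{n^2}R^{-1}. \tag{3}$$
An estimator has the *oracle properties* if its support equals $\mathcal S$ with probability tending to one, and $\sqrt n(\hat x_n-x_o)_{\mathcal S}$ converges in law to $\mathcal N(0,\sigma^2R^{-1})$.

For nonnegative random variables $a_n$, define
$$\langle a_n\rangle:=\limsup_{N\to\infty}\frac1N\sum_{n=N_0}^N\frac{n^2}{\sigma^2}\,\mathbb E a_n .$$
The quantity $\langle a_n^2\rangle^{1/2}$ obeys the triangle inequality, and $\langle a_{n+T}\rangle\le\langle a_n\rangle$. The *lag* of an estimator is
$$d:=\langle\|\hat x_n-\bar z_n\|_{R_\infty}^2\rangle/s. \tag{4}$$
By (3), the delayed benchmark $\bar z_{n-T}$ has lag $T$. The lag also measures lost accuracy.

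**Lemma 1.** *Under (a1) and (a2), let the active entries of $x_o$ be drawn, independently of the regressors and noise, from a $C^1$ density $\pi$ with $I_\pi:=\mathbb E\|\nabla\log\pi\|_{R^{-1}}^2<\infty$. For a causal estimator, put*
$$d_n:=\frac{n^2}{\sigma^2s}\mathbb E\|\hat x_n-\bar z_n\|_{R_\infty}^2,\qquad d_n':=\frac{n^2}{\sigma^2s}\Big(\mathbb E\|\hat x_n-x_o\|_{R_\infty}^2-\frac{\sigma^2s}{n-s-1}\Big).$$
*If $d_n$ is finite, then $|d_n'-d_n|\le(2+o(1))\,\sigma\sqrt{d_nI_\pi/s}$.*

*Proof.* Integration by parts in the posterior density gives
$$\mathbb E[x_{o,\mathcal S}-z_n\mid\text{data}]=\sigma^2Q_n^{-1}\,\mathbb E[\nabla\log\pi\mid\text{data}].$$
By Jensen's inequality, this vector has mean-square $R$-norm at most $(1+o(1))\sigma^4I_\pi/n^2$. Expand $\|(\hat x_n-\bar z_n)+(\bar z_n-x_o)\|_{R_\infty}^2$, condition the cross term on the data, and apply Cauchy–Schwarz. ∎

By (2), $d_n'$ is asymptotically the number of observations wasted, or the deficiency in the sense of Hodges and Lehmann [8]. For a diffuse prior it nearly equals $d_n$. The problem is to find the smallest lag that single-coordinate estimators can guarantee.

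## III. Limits of Single-Coordinate Estimation

The argument compares two speeds. Following $z_n$ requires a minimum speed in the $\ell_1$-norm. Sparse steps that stay close to $z_n$ allow only a maximum speed.

### A. An Unfavorable Eigenbasis

Set $k_0:=\lfloor s/2\rfloor$. The next lemma is a standard consequence of the restricted isometry property. Its second part is a form of Kashin's theorem [11].

**Lemma 2.** *For each $s\ge2$ there is an orthonormal basis $u_1,\dots,u_s$ of $\mathbb R^s$ with the following properties, where $\Pi_k$ projects onto the span of the first $k$ vectors.*

*i) For every $k$, if $\xi$ has at most $\max\{1,c_0k/\ln(es/k)\}$ nonzero entries, then $\|\Pi_k\xi\|^2\ge c_0(k/s)\|\xi\|^2$.*

*ii) Every $\xi$ satisfies $\|\xi\|\le C_1(\|\xi\|_1/\sqrt s+\|\Pi_{k_0}\xi\|)$, where $C_1\ge1$.*

Call the model *unfavorable* if $R=\sum_k\rho_ku_ku_k^\top$ and the inactive regressors are uncorrelated with the active ones. The *two-level model* is the unfavorable model with $\rho_k=1$ for $k\le k_0$ and $\rho_k=1/\kappa$ for $k>k_0$.

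**Lemma 3.** *In an unfavorable model, let $x_n\in\mathbb R^s$ be any random sequence for which $\tilde d:=\langle\|x_n-z_n\|_R^2\rangle/s$ is finite. For an integer $T\ge1$, define its speed by $m_T:=\langle\|x_{n+T}-x_n\|_1^2\rangle^{1/2}/T$. Then*
$$\operatorname{tr}R^{-1/2}\le C\,m_T\sqrt{\tilde d+T}. \tag{5}$$

Both lemmas are proved in Appendix A.

### B. The Lower Bound

Define
$$\ell_k:=\min\{k,\ln(es/k)\},\qquad \Phi:=\max_{1\le k\le s}k\sqrt{\rho_k/\ell_k}.$$

**Proposition 1.** *Under (a1) and (a2), in an unfavorable model with any spectrum, every single-coordinate estimator, causal or not, satisfies*
$$1+d\ \ge\ c\,\frac{\Phi\operatorname{tr}R^{-1/2}}{s}\ \ge\ \frac{c\,\tau(R)}{\ln^{3/2}(es)}. \tag{6}$$
*In the two-level model, $1+d\ge c\,s\sqrt\kappa$. These bounds also hold when $x_o$ is random as in Lemma 1.*

*Proof.* Assume $d<\infty$, and let $x_n$ be the active part of $\hat x_n$. Since $R_\infty$ is block diagonal, $\tilde d\le d$.

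Fix $k\le k_0$ and an integer $T$ with $1\le T\le\max\{1,c_0k/\ln(es/k)\}$. The displacement $\Delta_n:=x_{n+T}-x_n$ has at most $T$ nonzero entries. Lemma 2 gives
$$\|\Delta_n\|_1^2\le T\|\Delta_n\|^2\le\frac{Ts}{c_0k\rho_k}\|\Delta_n\|_R^2 .$$
By (3) and the triangle inequality, $\langle\|\Delta_n\|_R^2\rangle^{1/2}\le2\sqrt{s\tilde d}+\sqrt{sT}$. Hence
$$m_T^2\le\frac{5s^2(\tilde d+T)}{c_0Tk\rho_k}.$$
Substitution in (5) yields
$$\tilde d+T\ge c_2\sqrt{Tk\rho_k}\,\frac{\operatorname{tr}R^{-1/2}}s. \tag{7}$$

Because $\operatorname{tr}R^{-1/2}\ge s/(2\sqrt{\rho_k})$, the right side of (7) is at least $2T$ whenever $T\le c_2^2k/16$. Put
$$\theta:=\min\{c_0,c_2^2/16\}\,\frac{k}{\ln(es/k)}.$$
If $\theta\ge1$, take $T=\lfloor\theta\rfloor$ and absorb $T$ into the right side. Otherwise take $T=1$. In both cases,
$$1+d\ge c\sqrt{\max\{1,\theta\}k\rho_k}\,\frac{\operatorname{tr}R^{-1/2}}s\ge c\,k\sqrt{\rho_k/\ell_k}\,\frac{\operatorname{tr}R^{-1/2}}s.$$
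The terms of $\Phi$ with $k>k_0$ are at most $3\sqrt3$ times the term with $k=k_0$, since $s\le3k_0$ and $\ell_{k_0}\le3$. This proves the first inequality in (6). The second follows from
$$\operatorname{tr}R^{1/2}\le\Phi\sum_k\frac{\sqrt{\ell_k}}k\le\Phi\ln^{3/2}(es).$$

In the two-level model, $\Phi\ge s/(3\sqrt3)$ and $\operatorname{tr}R^{-1/2}\ge s\sqrt\kappa/2$. Finally, the argument uses only the law of the process $z_n-x_{o,\mathcal S}$, which does not depend on $x_o$. ∎

Thus an estimator may know the support, the covariance, and the whole future of the data, and still lag by the stated amount. The logarithm disappears whenever $\Phi$ is comparable to $\operatorname{tr}R^{1/2}$. This includes the power laws $\rho_k=k^{-\alpha}$ with $\alpha\ge0$ and $\alpha\ne2$, with constants depending on $\alpha$. To see this, take $k=s$ for $\alpha<2$ and $k=1$ for $\alpha>2$.

**Remark 1.** If $b$ entries may change per datum, then $\Delta_n$ has at most $bT$ nonzero entries, and the right side of (7) is divided by $\sqrt b$. Taking $k=k_0$ and $T=\lfloor\theta/b\rfloor$ gives $d\ge cs\sqrt\kappa/b$ in the two-level model, for all $b\le cs$.

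### C. Time-Varying Signals

For a fixed signal, the lag is a second-order term in the error. For a moving signal, the same obstacle affects the leading term.

**Corollary 1.** *In the two-level model, replace $x_o$ by a random walk $x_{o,n}$ supported on $\mathcal S$. Let it have a fixed starting point and i.i.d. $\mathcal N(0,qR^{-1})$ increments, $q>0$, independent of the regressors and noise. Every single-coordinate estimator satisfies*
$$\limsup_{N\to\infty}\frac1N\sum_{n=N_0}^N\mathbb E\|\hat x_n-x_{o,n}\|_{R_\infty}^2\ge qs\,(cs\sqrt\kappa-1).$$
*For RLS with a sliding window of length $M\ge P+4$, the same error is finite and independent of $\kappa$.*

*Proof.* Lemma 3 and Proposition 1 use two facts about $z_n$: the covariance (3), and invariance of the centered process under the reflection $I-2\Pi_{k_0}$. The walk has both properties once the weight $n^2/\sigma^2$ is replaced by $1/q$.

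After whitening the regressors, the law of the RLS error does not involve $\kappa$ and is constant for $n\ge M$. Its second moment is finite by Cauchy–Schwarz, since the inverse window Gram matrix has a finite second moment for $M\ge P+4$. ∎

In this model, even RLS without knowledge of the support beats every single-coordinate tracker by a factor that grows without bound in $\kappa$.

## IV. Online Algorithms and Their Lags

### A. Square-Root Coordinate Descent

Algorithm 1 estimates the support from RLS. It then moves toward the least-squares solution on that support, measuring distance with the square root of the Gram matrix.

**Algorithm 1: Square-Root OCD**

Start from $\hat x_{N_0}=0$, and let $\mathcal A_n:=\{p:|\hat x_n^{\rm RLS}(p)|>\mu_n\}$. For each $n>N_0$:

- **S1.** Update $R_n$, $r_n$, and $\mathcal A_n$, and copy $\hat x_{n-1}$ into $\hat x_n$.
- **S2.** Unless $\mathcal A_{n-P},\dots,\mathcal A_n$ all equal one nonempty set $\mathcal A$, set entry $1+(n\bmod P)$ to zero and skip S3 and S4.
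- **S3.** Compute $b_n:=R_{n,\mathcal{AA}}^{-1}r_{n,\mathcal A}$, $S_n:=(R_{n,\mathcal{AA}})^{1/2}$, and $g:=S_n(\hat x_{n-1,\mathcal A}-b_n)$.
- **S4.** Choose $p\in\mathcal A$ maximizing $g(p)^2/S_n(p,p)$, and subtract $g(p)/S_n(p,p)$ from $\hat x_n(p)$.

Step S2 clears the estimate over $P$ instants whenever the estimated support changes. Every run of descent steps therefore starts from zero. Step S4 is the Gauss–Southwell–Lipschitz rule [15] applied to $S_n$. The square root is suggested by the classical Riccati solution for quadratic control of an integrator.

Write $f$ and $e$ for the deviations from $b_n$ before and after S4. Then
$$\|f\|_{S_n}^2-\|e\|_{S_n}^2=\max_p\frac{g(p)^2}{S_n(p,p)}\ge\frac{\|g\|^2}{\operatorname{tr}S_n}=\frac{f^\top R_{n,\mathcal{AA}}f}{\operatorname{tr}S_n}. \tag{8}$$
The decrease in the $S_n$-norm thus controls the prediction error directly.

**Proposition 2.** *Under (a1)–(a3), for every $R_\infty\succ0$, Algorithm 1 is a causal single-coordinate estimator with the oracle properties, and*
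$$1+d\le\tau(R)\le s\sqrt\kappa .$$

The proof is in Appendix B. Propositions 1 and 2 together show that the optimal worst-case order is $s\sqrt\kappa$.

### B. Cyclic and Selective Coordinate Descent

Exact minimization of the Lasso cost cannot reach this order as $\kappa$ grows.

**Proposition 3.** *Let (a1)–(a3) hold.*

*i) For every $R_\infty\succ0$, OSCD-TNWL and OCD-TNWL have the oracle properties. They satisfy $1+d\le s\kappa$ and $1+d\le P\kappa$, respectively.*

*ii) In the two-level model, every exact-minimization scheme has $1+d\ge cs\kappa$, and OCD-TNWL has $1+d\ge cP\kappa$.*

This is also proved in Appendix B. Greedy selection replaces the dimension by the sparsity, and no causal selection rule gains more than a further constant factor in the worst case. The reason is an energy balance. An exact minimization lowers the quadratic error by the squared length of its step. Its steps are therefore limited by the error that new data bring in. Reaching $\sqrt\kappa$ requires longer steps.

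### C. Complexity Issues

A direct implementation of Algorithm 1 takes $O(P^2+|\mathcal A_n|^3)$ operations per datum. Once the support is identified, this has the order of standard RLS if $s\le P^{2/3}$.

Proposition 1 restricts the estimate in use at each instant, and is not a bound on arithmetic. It does not cover a method that keeps a private copy and occasionally replaces all entries at once. It also concerns a time average, so large errors may be concentrated on a small fraction of instants.

## V. Concluding Summary

For i.i.d. Gaussian data, the best worst-case value of $1+d$ with one changed entry per datum is of order $s\sqrt\kappa$. The selective and cyclic TNWL solvers of [1] have the oracle properties, but their orders are $s\kappa$ and $P\kappa$. For an arbitrary spectrum, $\tau(R)$ gives the optimal worst-case value within a factor $O(\log^{3/2}s)$. Whether that factor can be removed remains open, as does the extension to the shift-structured regressors of system identification.

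## Appendix A: Proofs of Lemmas 2 and 3

Stage A constructs the basis. Stages B and C prove the speed bound.

### A. Construction of the Basis

Let $\Xi$ be an $s\times s$ matrix of independent random signs, and let $\Xi_k$ contain its first $k$ columns. Two standard facts are used.

- With probability at least $3/4$, $\|\Xi\|\le C\sqrt s$ [17, Thm. 4.4.5].
- If $k\ge C_2j\ln(es/j)$, then with probability at least $1-2e^{-k/C_2}$, every $j$-sparse $\xi$ satisfies $\|\Xi_k^\top\xi\|^2\ge k\|\xi\|^2/2$ [4, Thm. 9.2].

For $j=1$, the last inequality holds surely. Apply the second fact with $j=\lfloor c_0k/\ln(es/k)\rfloor$ whenever this is at least $2$. In that case,
$$j\ln(es/j)\le c_0k\,(2+\ln(1/c_0)),\qquad k\ge2/c_0.$$
For small $c_0$, the hypothesis holds and the failure probabilities sum to less than $1/2$. Fix a matrix satisfying all these bounds.

A QR factorization supplies an orthonormal basis whose first $k$ vectors span a space containing the columns of $\Xi_k$. Then $\|\Xi_k^\top\xi\|\le\|\Xi\|\,\|\Pi_k\xi\|$, which proves i) after decreasing $c_0$.

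At $k=k_0$, part i) applies to some integer sparsity $j\ge cs$. Split $\xi=\xi'+\xi''$, where $\xi'$ keeps the $j$ entries of largest magnitude. Then
$$\|\xi''\|\le\|\xi\|_1/\sqrt j,\qquad \|\xi'\|\le C\|\Pi_{k_0}\xi'\|\le C(\|\Pi_{k_0}\xi\|+\|\xi''\|).$$
This proves ii). ∎

### B. Symmetrization

Subtract $x_{o,\mathcal S}$ from both $x_n$ and $z_n$, and write $\Pi:=\Pi_{k_0}$. Reflecting all active regressors by $I-2\Pi$ preserves their law and reflects the whole process $z_n$. Let $\mathcal K$ be the $\sigma$-field generated by all the vectors $(I-\Pi)z_n$. It follows that $\mathbb E[\Pi z_n\mid\mathcal K]=0$.

Define
$$x_n':=\mathbb E[x_n\mid\mathcal K],\qquad e_n':=x_n'-(I-\Pi)z_n=\mathbb E[x_n-z_n\mid\mathcal K].$$
By Jensen's inequality, $\langle\|e_n'\|_R^2\rangle\le s\tilde d$, and the speed of $x_n'$ at scale $T$ is at most $m_T$. By the triangle inequality, the same bound holds at every multiple of $T$.

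Let $T'$ be the smallest positive multiple of $T$ with $T'\ge(80C_1)^2\tilde d$. Put
$$\nu:=\langle\|x_{n+T'}'-x_n'\|^2\rangle^{1/2}/T'.$$
Since $\Pi x_n'=\Pi e_n'$, Lemma 2 ii) gives
$$\nu\le C_1\Big(\frac{m_T}{\sqrt s}+\frac2{T'}\sqrt{\frac{s\tilde d}{\rho_{k_0}}}\Big). \tag{9}$$

### C. One Time Scale per Eigenvector

Fix $b>0$. For $k>k_0$, let $j_k:=\lfloor b/(T'\sqrt{\rho_k})\rfloor$ and $t_k:=j_kT'$. In these directions, $u_k^\top z_n=u_k^\top(x_n'-e_n')$. Therefore
$$\big(u_k^\top(z_{n+t_k}-z_n)\big)^2\le3(u_k^\top e_{n+t_k}')^2+3(u_k^\top e_n')^2+3j_k\sum_{j=0}^{j_k-1}\big(u_k^\top(x_{n+(j+1)T'}'-x_{n+jT'}')\big)^2 .$$
Multiply by $\rho_kn^2/\sigma^2$, take expectations, and sum over $n\le N$. Each shifted sum is at most its unshifted counterpart extended to $N+\max_kt_k$. Now use $\rho_kj_k^2\le b^2/T'^2$, sum over $k>k_0$, divide by $N$, and let $N\to\infty$. By (3),
$$\sum_{k>k_0}t_k\le6s\tilde d+3b^2\nu^2.$$

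With $\Lambda:=\sum_{k>k_0}\rho_k^{-1/2}$, the left side is at least $b\Lambda-sT'$. Since $b>0$ is arbitrary and $\tilde d\le T'$,
$$\Lambda^2\le12\nu^2(6s\tilde d+sT')\le84\,sT'\nu^2.$$
Together with (9), this gives
$$\Lambda\le10C_1m_T\sqrt{T'}+20C_1\frac{s}{\sqrt{\rho_{k_0}}}\sqrt{\frac{\tilde d}{T'}}.$$
Because $\Lambda\ge s/(2\sqrt{\rho_{k_0}})$, the choice of $T'$ makes the last term at most $\Lambda/2$. Finally, $\operatorname{tr}R^{-1/2}\le2\Lambda$ and $T'\le(80C_1)^2\tilde d+T$. This proves (5). ∎

## Appendix B: Proofs of Propositions 2 and 3

There are six stages. The first two reduce upper bounds on the lag to a one-step inequality, and the third treats Algorithm 1. The fourth and fifth prove Proposition 3 i). The last proves Proposition 3 ii).

The model is fixed throughout. The constant $K$ and the $O(\cdot)$ and $o(\cdot)$ bounds may depend on it, but not on the realization. For the estimator under study, set
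$$e_n:=\hat x_{n,\mathcal S}-z_n,\qquad f_n:=\hat x_{n-1,\mathcal S}-z_n.$$

### A. Typical Events and Moments

Call a sequence of events *typical* if the probabilities of their complements decay faster than every power of the index. Let $\mathcal G_N$ be the event that, for all $n\in[N/2,N]$,
$$\|R_n/n-R_\infty\|\le n^{-1/4},\qquad \Big\|\sum_{i\le n}v_ih_i\Big\|\le\frac{\lambda_n}{\ln n}.$$
Since $\gamma>1/2$, Bernstein's inequality for subexponential variables shows that $\mathcal G_N$ is typical. On this event, $\hat x_n^{\rm RLS}-x_o=o(\mu_n)$. For large $N$, it follows that throughout $[N/2,N]$ the weights are zero on $\mathcal S$ and one elsewhere, and $\mathcal A_n=\mathcal S$.

For an exact-minimization scheme, let $V_n:=R_n$ and $b_n:=\hat x_n^{\rm RLS}$. For a descent step of Algorithm 1, let $V_n:=S_n$ and work on the entries in $\mathcal A$. An unpenalized step does not increase the $V_n$-distance to $b_n$. Soft thresholding alters the step by at most $\lambda_n\|R_n^{-1}\|^{1/2}$ in the $R_n$-norm. In both cases,
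$$\|\hat x_n\|_{V_n}\le\|\hat x_{n-1}\|_{V_n}+2\|b_n\|_{V_n}+\lambda_n\|R_n^{-1}\|^{1/2}.$$

The rank-one update gives $R_n\preceq(\det R_n/\det R_{n-1})R_{n-1}$. This inequality passes to principal submatrices and, by operator monotonicity, to their square roots. Iterate from the start of the current run of descent steps, where the estimate is zero. The determinant ratios telescope. Thus $\|\hat x_n\|$ is bounded by a polynomial in
$$n,\qquad\|R_{N_0}^{-1}\|,\qquad\operatorname{tr}R_n,\qquad\sum_{i\le n}y_i^2,$$
whose degree depends only on $P$. Clearing an entry preserves such a bound.

The variable $\|R_{N_0}^{-1}\|$ has all moments of order below $(N_0-P+1)/2$. For $N_0$ as in (a3), $\mathbb E\|\hat x_n\|^4$ is therefore finite and grows at most polynomially. By Cauchy–Schwarz, the complement of a typical event contributes $o(n^{-2})$ to every second moment below.

### B. Energy Balance

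The RLS recursion is
$$z_n-z_{n-1}=Q_n^{-1}h_{n,\mathcal S}\big(v_n-h_{n,\mathcal S}^\top(z_{n-1}-x_{o,\mathcal S})\big).$$
The term containing $v_n$ has zero mean given the past. The other term has root-mean-square size $O(n^{-3/2})$. Since $f_n=e_{n-1}-(z_n-z_{n-1})$, (3) gives, for a causal estimator and fixed $W\succeq0$,
$$\frac{n^2}{\sigma^2}\mathbb E\|f_n\|_W^2=\frac{(n-1)^2}{\sigma^2}\mathbb E\|e_{n-1}\|_W^2+\operatorname{tr}(WR^{-1})+o\big(1+n^2\mathbb E\|e_{n-1}\|^2\big). \tag{10}$$

**Lemma 4.** *Consider an estimator covered by stage A, and let $W_n\succ0$ be deterministic and periodic. Suppose that on typical events $\hat x_n$ vanishes outside $\mathcal S$ and*
$$\|e_n\|_{W_{n+1}}^2\le\|f_n\|_{W_n}^2-(1-o(1))\|f_n\|_R^2. \tag{11}$$
*Then the estimator has the oracle properties, and $1+d\le\max_n\operatorname{tr}(W_nR^{-1})/s$.*

*Proof.* Put $\alpha_n:=n^2\mathbb E\|e_n\|_{W_{n+1}}^2/\sigma^2$ and $\beta_n:=n^2\mathbb E\|e_n\|_R^2/\sigma^2$. Take expectations in (11), and use (10) with $W=W_n$ and with $W=R$. This gives
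$$\alpha_n\le\alpha_{n-1}-\beta_{n-1}-s+\operatorname{tr}(W_nR^{-1})+o(1+\alpha_{n-1}).$$
Since $\beta_n\ge\alpha_n/K$, the sequence $\alpha_n$ is bounded. Averaging over $n$ proves the bound on $d$. Moreover, $\mathbb E\|e_n\|^2=O(n^{-2})$, so the active part of $\hat x_n$ has the same limit law as $z_n$. In particular, its entries are nonzero with probability tending to one. The inactive entries vanish on typical events. ∎

### C. The Square-Root Algorithm

On $\mathcal G_n$, for large $n$, Algorithm 1 is within a run of descent steps with $\mathcal A=\mathcal S$. Its estimate vanishes outside $\mathcal S$, and $b_n=z_n$. Also, $S_n/\sqrt n=R^{1/2}+o(1)$.

Multiplying (8) by $\operatorname{tr}(S_n)/n$ gives (11) with $W_n=\operatorname{tr}(R^{1/2})R^{1/2}$. Lemma 4 now proves Proposition 2. ∎

### D. Support Identification

This stage shows that OCD and OSCD clear their inactive entries. It is an online version of the finite identification property of nonsmooth optimization [7].

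Intersect $\mathcal G_N$ with the event $\|\hat x_{\lceil N/2\rceil}\|\le e^{\sqrt N}$. The intersection is typical by stage A. For $n\in[N/2,N]$, use the variable $\chi=(x-x_o)/\mu_n$, and write $\chi_n$ for the rescaled iterate. Up to an additive constant, $J_n/(n\mu_n^2)$ differs from
$$F(\chi):=\tfrac12\chi^\top R_\infty\chi+\|\chi_{\mathcal S^c}\|_1$$
by a quadratic polynomial with $o(1)$ coefficients. Also, $\mu_{n-1}/\mu_n\to1$. Each step therefore satisfies $1+\|\chi_n\|\le K(1+\|\chi_{n-1}\|)$. Strong convexity along the selected coordinate gives
$$F(\chi_n)\le F(\chi_{n-1})-\|\chi_n-\chi_{n-1}\|^2/K+o(1+\|\chi_{n-1}\|^2). \tag{12}$$

Define the *score* of an entry as the distance from zero to the corresponding partial subdifferential of the rescaled cost. OSCD selects an entry of largest score. The function $F$ is strongly convex, is minimized at zero, and has a separable nonsmooth part. Hence the largest score at $\chi$ is at least $\|\chi\|/K-o(1)$.

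Consider $P+1$ consecutive steps that start at $\chi$ and have total path length $\Delta$. An entry has score zero immediately after its update. Its sign is unchanged until its next update, so in the meantime its score is at most $K\Delta+o(1+\|\chi\|)$. At some instant in the block, this bounds all the scores. For OCD, this happens after $P$ steps. For OSCD, it happens when an entry is about to be selected a second time. It follows that
$$\|\chi\|\le K\Delta+o(1).$$
By (12) and Cauchy–Schwarz, $F$ decreases over the block by at least $\|\chi\|^2/K-o(1)$.

Fix $\eta>0$. On the set $F\ge\eta$, the ratio $\|\chi\|^2/F(\chi)$ is bounded away from zero. For large $N$, each block starting in this set therefore contracts $F$ by a fixed factor. A block starting below $2\eta$ can raise $F$ by only $o(1)$. Initially $F\le e^{3\sqrt N}$, so $F(\chi_n)\le2\eta$ throughout $[3N/4,N]$.

Choose $\eta$ small enough that the smooth part of the rescaled cost has all partial derivatives at most $1/4$ in magnitude, both at these iterates and after zeroing any one entry. Every inactive entry is then set to zero when updated. Under OSCD, a nonzero inactive entry has score at least $3/4$, so it is selected before any active entry. A zero inactive entry has positive derivatives in both directions, so it is never selected. Under either rule, all inactive entries vanish within $P$ further steps and remain zero through time $N$.

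### E. Upper Bounds for OSCD and OCD

On the events of stage D, OSCD selects an active entry $p$ maximizing $|(Q_nf_n)(p)|$. Hence
$$\|f_n\|_{Q_n}^2-\|e_n\|_{Q_n}^2=\frac{(Q_nf_n)(p)^2}{Q_n(p,p)}\ge\frac{\|Q_nf_n\|^2}{s\|Q_n\|}\ge\frac{1-o(1)}{s\kappa}\|f_n\|_{Q_n}^2.$$
This is (11) with $W_n=s\kappa R$, and Lemma 4 gives $1+d\le s\kappa$.

For OCD, $e_n=(B_n+o(1))f_n$ on these events. Here $B_n$ is the matrix of exact minimization of $\|\cdot\|_R^2$ along the scheduled entry, or the identity if that entry is inactive. Set
$$W_n:=\sum_{j\ge0}(B_{n+j-1}\cdots B_n)^\top R\,(B_{n+j-1}\cdots B_n),$$
where the empty product is $I$. Convergence is verified below. These matrices are periodic and satisfy $W_n=R+B_n^\top W_{n+1}B_n$, so (11) holds.

Each $R^{1/2}B_nR^{-1/2}$ is an orthogonal projection. Let $\Gamma$ be their product over one period starting at $n$. Horn's inequality [9, Thm. 3.3.4] bounds the product of the $k$ largest singular values of a matrix product by the corresponding products for its factors. It implies $\|\Gamma^m\|_F^2\le\operatorname{tr}(\Gamma^\top\Gamma)^m$. Therefore
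$$\operatorname{tr}(W_nR^{-1})\le P\sum_{m\ge0}\|\Gamma^m\|_F^2\le P\sum_{m\ge0}\operatorname{tr}(\Gamma^\top\Gamma)^m .$$

Order the active entries as they are visited. Write $R=L+D+L^\top$, with $D$ diagonal and $L$ strictly lower triangular. A sweep from $f$ has displacement $\delta=-(D+L)^{-1}Rf$ and lowers $\|f\|_R^2$ by $\delta^\top D\delta$. This is the classical Gauss–Seidel energy identity [6]. It shows that $I-\Gamma^\top\Gamma\succ0$, so the series converge, and that
$$\operatorname{tr}(I-\Gamma^\top\Gamma)^{-1}=\|R^{-1/2}(D+L)D^{-1/2}\|_F^2\le\frac1{\rho_s}\sum_p\frac{R^2(p,p)}{R(p,p)}\le s\kappa.$$
The last step uses $R^2\preceq\rho_1R$. Lemma 4 gives $1+d\le P\kappa$, which completes Proposition 3 i).

### F. Lower Bounds for Exact Minimization

Consider the two-level model, and assume $d<\infty$. Let $\delta_n:=e_n-f_n$ be the step taken on the active entries.

Suppose that $\mathcal G_n$ holds, $n$ is large, and an active entry $p$ is selected. That entry is unpenalized. The $p$th entries of both $R_n\hat x_n-r_n$ and $R_n\bar z_n-r_n$ then vanish. Since $R_\infty$ is block diagonal,
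$$|(Re_n)(p)|\le n^{-1/4}\|\hat x_n-\bar z_n\|.$$
Consequently,
$$\|f_n\|_R^2-\|e_n\|_R^2=\|\delta_n\|_R^2-2\delta_n^\top Re_n\ge\tfrac12\|\delta_n\|_R^2-o(1)\|\hat x_n-\bar z_n\|^2.$$
This also holds when an inactive entry is selected, because then $\delta_n=0$.

Take expectations, multiply by $n^2/\sigma^2$, and sum using (10) with $W=R$. The energies telescope, and the error terms average to zero because $d<\infty$. Thus $\langle\|\delta_n\|_R^2\rangle\le2s$. Lemma 2 i) gives $R(p,p)\ge c_0/3$, and $\delta_n$ has at most one nonzero entry. Hence
$$m_1^2=\langle\|\delta_n\|^2\rangle\le6s/c_0.$$
Apply Lemma 3 with $T=1$ and $\operatorname{tr}R^{-1/2}\ge s\sqrt\kappa/2$. It gives $1+d\ge cs\kappa$.

For OCD, only $s$ of any $P$ consecutive steps visit active entries. Therefore
$$\Big\|\sum_{i=1}^P\delta_{n+i}\Big\|_1^2\le s\sum_{i=1}^P\|\delta_{n+i}\|^2,\qquad m_P^2\le\frac{6s^2}{c_0P}.$$
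Lemma 3 with $T=P$ gives $d+P\ge cP\kappa$. This proves the claim when $\kappa$ exceeds a universal constant.

For the remaining $\kappa$, take $T=\lfloor P/2\rfloor$. For at least half of the instants $n$ in each period, a given entry of the estimate is not visited in $(n,n+T]$. Since $R^{-1}(p,p)\ge1$, (3) gives
$$\frac{sT}2\le\langle\|e_{n+T}-e_n\|^2\rangle\le4\kappa sd.$$
Thus $d\ge P/(24\kappa)$, which is at least $cP\kappa$ for bounded $\kappa$. ∎

## References

[1] D. Angelosante, J. A. Bazerque, and G. B. Giannakis, "Online adaptive estimation of sparse signals: Where RLS meets the $\ell_1$-norm," *IEEE Trans. Signal Process.*, vol. 58, no. 7, 2010.

[2] Y. Arjevani and O. Shamir, "Dimension-free iteration complexity of finite sum optimization problems," arXiv:1606.09333, 2016.

[3] J. Cai, M. Rosenbaum, and P. Tankov, "Asymptotic lower bounds for optimal tracking: A linear programming approach," arXiv:1510.04295, 2015.

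[4] S. Foucart and H. Rauhut, *A Mathematical Introduction to Compressive Sensing*. Birkhäuser, 2013.

[5] M. Godavarti and A. O. Hero, III, "Partial update LMS algorithms," *IEEE Trans. Signal Process.*, vol. 53, no. 7, pp. 2382–2399, 2005.

[6] G. H. Golub and C. F. Van Loan, *Matrix Computations*, 3rd ed. Johns Hopkins Univ. Press, 1996.

[7] W. L. Hare and A. S. Lewis, "Identifying active constraints via partial smoothness and prox-regularity," *J. Convex Anal.*, vol. 11, pp. 251–266, 2004.

[8] J. L. Hodges, Jr. and E. L. Lehmann, "Deficiency," *Ann. Math. Statist.*, vol. 41, pp. 783–801, 1970.

[9] R. A. Horn and C. R. Johnson, *Topics in Matrix Analysis*. Cambridge Univ. Press, 1991.

[10] S. Jiang, B. Peng, and O. Weinstein, "The complexity of dynamic least-squares regression," arXiv:2201.00228, 2022.

[11] B. S. Kashin, "Diameters of some finite-dimensional sets and classes of smooth functions," *Math. USSR Izv.*, vol. 11, pp. 317–333, 1977.

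[12] Y. T. Lee and A. Sidford, "Efficient accelerated coordinate descent methods and faster algorithms for solving linear systems," arXiv:1305.1922, 2013.

[13] Y. Lin, I. Shames, and D. Nešić, "Online convex optimization using coordinate descent algorithms," arXiv:2201.10017, 2022.

[14] L. Madden, S. Becker, and E. Dall'Anese, "Bounds for the tracking error of first-order online optimization methods," arXiv:2003.02400, 2020.

[15] J. Nutini, M. Schmidt, I. Laradji, M. Friedlander, and H. Koepke, "Coordinate descent converges faster with the Gauss–Southwell rule than random selection," in *Proc. Int. Conf. Mach. Learn.*, 2015.

[16] R. Sun and Y. Ye, "Worst-case complexity of cyclic coordinate descent: $O(n^2)$ gap with randomized version," arXiv:1604.07130, 2016.

[17] R. Vershynin, *High-Dimensional Probability*. Cambridge Univ. Press, 2018.

[18] Y. Yang, M. Zhang, M. Pesavento, and D. P. Palomar, "An online parallel and distributed algorithm for recursive estimation of sparse signals," arXiv:1503.03773, 2015.
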